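# Limits on Continuity and Parametric Bounds for the Optimal Value Function under Quasiconvex Feasible Set Maps near the Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Oettli, and Fiacco and Kyparisis, showed that a quasiconvex objective and a quasiconvex feasible set map $R$ yield a quasiconvex optimal value function $f^*$. We determine how much more is true when the parameter $e$ ranges over the unit ball of $E^k$, $k\ge2$, and each $R(e)$ is a nonempty compact convex set within distance $\varepsilon\le1$ of $e$.

On the ball of radius $1/2$, the worst-case modulus of continuity of $R(e)-e$ has exact order $\varepsilon\sqrt\tau+\varepsilon^2$. For a linear objective, deterministically bracketing $f^*$ on that ball to accuracy $\delta$ takes, in the worst case, $(\varepsilon/\delta)^{k/2+1}$ solves, up to a constant and a squared logarithm, when $C\varepsilon^2\le\delta\le\varepsilon$. For $\delta<\varepsilon^2/9$ no finite number suffices. Convex maps, by comparison, have modulus at most $4\varepsilon\tau$ and can be handled with exponent $k/2$ at every accuracy.

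## 1. Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad x\in R(e),\qquad\qquad P'(e)$$

where $f:E^n\to E^1$ and $R$ is a point-to-set map from $E^k$ to $E^n$. Its optimal value function is

$$f^*(e)=\inf\{f(x)\mid x\in R(e)\}.$$

Fiacco and Kyparisis (1983, Proposition 3.8), and independently Oettli (1981), proved that $f^*$ is quasiconvex if $f$ and $R$ are. This weakens the usual requirement that $R$ have a convex graph. Fiacco and Kyparisis also proposed using their results to compute upper and lower parametric bounds on $f^*$. We ask how much of the sensitivity theory of convex maps survives the weakening, and what such bounds then cost.

Some quantitative assumption is necessary. Every quasiconvex $\phi$ with values in $[0,1]$ is the value function of $f(x)=x$ under the quasiconvex map $R(e)=[\phi(e),1]$. We assume that all feasible points lie within a tolerance $\varepsilon$ of a nominal decision, normalized to be $e$ itself. With one parameter, $f^*$ can still jump by $2\varepsilon$. With two or more, quasiconvexity forces additional regularity. The table gives the results on an interior ball, for a linear objective of unit norm, omitting constants and logarithms.

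| | Convex maps (upper bounds) | Quasiconvex maps (worst case) |
|---|---|---|
| Jump of $f^*$ | $0$ | $\varepsilon^2$ |
| Change of $R(e)-e$ over distance $\tau$ | $\varepsilon\tau$ | $\varepsilon\sqrt\tau+\varepsilon^2$ |
| Solves for accuracy $\delta\in[C\varepsilon^2,\varepsilon]$ | $(\varepsilon/\delta)^{k/2}$ | $(\varepsilon/\delta)^{k/2+1}$ |
| Solves for accuracy $\delta<\varepsilon^2/9$ | $(\varepsilon/\delta)^{k/2}$ | no finite number |

For $n=k$ the tolerance assumption can be relaxed. Locally, and after a projective change of variables, it follows if the values have diameter at most $\varepsilon$ and the map is within a fixed small distance of the identity (Proposition 3.4).

The closest earlier work is of two kinds. First, a single-valued quasiconvex map is a map that preserves betweenness. Under nondegeneracy assumptions, maps preserving segments or betweenness are linear-fractional; see Artstein-Avidan, Florentin and Milman (2012), Páles (2012) and, in the plane, Kubiś, Morawiec and Zürcher (2020). This makes the identity the natural nominal map. Second, the exponent $k/2$ for approximating convex functions goes back to Dudley (1974) and Bronshtein (1976). We know of no earlier sharp continuity or bracketing estimates for quasiconvex point-to-set maps. Borrowed techniques are credited where they are used.

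## 2. Basic notions

Let $S\subset E^k$ be convex. The map $R$ is "convex" on $S$ if its graph over $S$ is convex. It is "quasiconvex" on $S$ if $\{e\in S\mid R(e)\cap M\ne\emptyset\}$ is convex for every convex $M$. Equivalently, $R(e)$ meets $[x_0,x_1]$ whenever $x_0\in R(e_0)$, $x_1\in R(e_1)$ and $e\in[e_0,e_1]\subset S$.

For a map with nonempty compact convex values, put
$$h(e,u)=\max\{u\cdot x\mid x\in R(e)\}.$$
Thus $f^*=-h(\cdot,u)$ when $f(x)=-u\cdot x$. If $R$ is convex, then $h(\cdot,u)$ is concave. The quasiconvex counterpart is equally elementary.

**Proposition 2.1.** A map with nonempty compact convex values is quasiconvex if and only if $h(\cdot,u)$ is quasiconcave for every $u$.

*Proof.* The set $\{e\mid h(e,u)>t\}$ consists of those $e$ for which $R(e)$ meets a fixed open half-space (for $u\neq0$). This gives necessity. Conversely, if $R(e)$ misses $[x_0,x_1]$, strict separation gives $u$ with
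$$h(e,u)<\min_i u\cdot x_i\le\min_i h(e_i,u),$$
which contradicts quasiconcavity. ∎

From now on $n\ge k\ge2$, and $E^k$ is identified with a coordinate subspace of $E^n$. Let $B_\rho$ be the closed ball of radius $\rho$ about $0$ in $E^k$. Denote by $Q(\varepsilon)$ the class of quasiconvex maps on $B_1$ with nonempty compact convex values such that
$$|x-e|\le\varepsilon\quad\text{for all }e\in B_1,\ x\in R(e).$$
No continuity is assumed. The support function of $R(e)-e$ is $p(e,u)=h(e,u)-u\cdot e$. It satisfies
$$|p(e,u)|\le\varepsilon|u|,\qquad |p(e,u)-p(e,u')|\le\varepsilon|u-u'|.\tag{1}$$

We write $d_H$ for the Hausdorff distance. For compact convex sets it is the largest difference of their support functions on unit vectors. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $k$ and may change from line to line.

## 3. Approximate convexity and continuity of the optimal value function

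The first proof adapts the familiar observation that a function is convex if all its linear perturbations are quasiconvex (see Crouzeix (1977)). Here a perturbation of the objective acts almost linearly on $f^*$.

**Proposition 3.1.** In $P'(e)$, let $R\in Q(\varepsilon)$ and $f(x)=-u\cdot x$ with $|u|=1$. Let $e_0,e_1\in B_{3/4}$ be distinct, and put $v=(e_1-e_0)/|e_1-e_0|$ and $e_\lambda=(1-\lambda)e_0+\lambda e_1$. Then, for $0\le\lambda\le1$,
$$f^*(e_\lambda)\le(1-\lambda)f^*(e_0)+\lambda f^*(e_1)+2\varepsilon|u\cdot v|+32\varepsilon^2.$$

*Proof.* The linear part of $f^*$ cancels, so the claim concerns $-p(\cdot,u)$. If $\varepsilon>1/16$, it follows from (1). Otherwise put
$$u_t=u-(u\cdot v)v+tv,\qquad |t|\le16\varepsilon.$$
Then $|u_t|\le2$. The point $e_2=e_1+v/4$ lies in $B_1$, and for $t=16\varepsilon$,
$$h(e_2,u_t)-h(e_0,u_t)\ge t/4-2\varepsilon|u_t|\ge0.$$
Quasiconcavity gives $h(e_1,u_t)\ge h(e_0,u_t)$. By symmetry, the reverse inequality holds for $t=-16\varepsilon$. Hence equality holds for some intermediate $t$, and for this $t$,
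$$h(e_\lambda,u_t)\ge(1-\lambda)h(e_0,u_t)+\lambda h(e_1,u_t).$$
The same inequality holds with $p$ in place of $h$. By (1), replacing $u_t$ by $u$ costs at most $2\varepsilon|u-u_t|\le2\varepsilon(|u\cdot v|+16\varepsilon)$. ∎

Thus $f^*$ is convex up to $32\varepsilon^2$ along directions orthogonal to $u$. Other displacements can be made by a detour through two nearly orthogonal steps. This produces a square root, as it does for distances in the Heisenberg group.

**Proposition 3.2.** Let $R\in Q(\varepsilon)$, $e,e'\in B_{1/2}$ and $\tau=|e-e'|$. Then
$$d_H\big(R(e)-e,\ R(e')-e'\big)\le36\varepsilon\sqrt\tau+64\varepsilon^2.$$
Consequently, for every $\Lambda$-Lipschitz objective,
$$|f^*(e)-f^*(e')|\le\Lambda\big(\tau+36\varepsilon\sqrt\tau+64\varepsilon^2\big).$$

*Proof.* By (1) we may assume $0<\tau\le1/100$. Fix a unit vector $u$. For $a\in B_{5/8}$ and $0<|z|\le1/8$, apply Proposition 3.1 to the segment from $a$ to $a+z/(8|z|)$, with $\lambda=8|z|$. Together with (1), this gives
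$$p(a+z,u)\ge p(a,u)-16\varepsilon|z|-2\varepsilon\frac{|u\cdot z|}{|z|}-32\varepsilon^2.\tag{2}$$

Since $k\ge2$, there is a unit vector $v\in E^k$ orthogonal to $u$. Put $D=\sqrt\tau$, and go from $e$ to $e+Dv$ and then to $e'$. The second step $z$ satisfies $0.9D\le|z|\le1.1D$ and $|u\cdot z|\le D^2$. Applying (2) to both steps gives
$$p(e',u)\ge p(e,u)-(16+17.6+2/0.9)\,\varepsilon D-64\varepsilon^2.$$
The coefficient is less than $36$. Exchanging $e$ and $e'$ and maximizing over $u$ proves the first claim. The second follows from $|f^*(e)-f^*(e')|\le\Lambda\,d_H(R(e),R(e'))$. ∎

**Remark 3.3.** If $R$ is convex and $|u|=1$, then $p(\cdot,u)$ is concave and bounded by $\varepsilon$ on $B_1$. The first bound then improves to $4\varepsilon\tau$. For $k=1$ the proposition fails, as $R(e)=\{e+\varepsilon\operatorname{sgn}e\}$ shows.

The next result replaces the tolerance by the diameter of the feasible sets. Its proof uses the doubling argument of Hyers (1941).

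**Proposition 3.4.** Let $n=k$. There are constants $c,C,\rho>0$ with the following property. Suppose that $R\in Q(c)$ and that every $R(e)$ has diameter at most $\varepsilon$. Then there is a projective transformation $\Pi$ such that $e\mapsto\rho^{-1}\Pi(R(\rho e))$ belongs to $Q(C\varepsilon)$. Moreover,
$$d_H(R(e),R(e'))\le C\big(|e-e'|+\varepsilon^2\big)\qquad(e,e'\in B_{\rho/2}).$$

*Proof.* We may assume $\varepsilon\le2c$. Choose any $g(e)\in R(e)$, and let $s_0,\dots,s_k$ be the vertices of a regular simplex inscribed in $B_1$. Let $\Pi$ be the projective transformation sending $g(s_i)$ to $s_i$ and $g(0)$ to $0$. For small $c$ it is $C^1$-close to the identity on $B_2$. There it preserves segments and changes distances by a factor of at most $2$.

The map $G=\Pi\circ g$ is uniformly close to the identity. If $e\in[e_0,e_1]$, then $G(e)$ is within $2\varepsilon$ of $[G(e_0),G(e_1)]$.

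On the open simplex use the coordinates $X_i=\log(b_i/b_0)$, where $b_0,\dots,b_k$ are the barycentric coordinates. Regard $G$ as a map on $[-2,2]^k$ in these coordinates. For small $c$, all interior points involved stay in a fixed compact part of the open simplex, where the coordinate change is bi-Lipschitz.

Lines through $s_i$, $i\ge1$, become parallel to the $i$th axis. Lines through $s_0$ become parallel to $(1,\dots,1)$. Since $G$ fixes the vertices, it follows that:

- $G_j$ changes by $O(\varepsilon)$ when one coordinate $X_i$, $i\ne j$, is varied;
- $G_i-G_j$ changes by $O(\varepsilon)$ along the direction $(1,\dots,1)$.

Let $\alpha_j$ be the restriction of $G_j$ to the $j$th axis, so that $\alpha_j(0)=0$. The two facts give $G_j(X)=\alpha_j(X_j)+O(\varepsilon)$ and
$$\alpha_i(s+t)-\alpha_j(t)=\alpha_i(s)+O(\varepsilon)\qquad(i\ne j,\ |s|,|t|\le1).$$
Taking $s=0$ shows that the $\alpha_j$ agree on $[-1,1]$ up to $O(\varepsilon)$.

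Put $\mu=\alpha_1(1)$ and $\beta(s)=\alpha_1(s)-\mu s$. Then $\beta$ is bounded, $\beta(1)=0$, and $\beta(s+t)=\beta(s)+\beta(t)+O(\varepsilon)$ for $|s|,|t|\le1$. Taking $t=s$ and then $t=1$ gives
$$2\sup_{[0,1]}|\beta|\le\sup_{[0,2]}|\beta|+O(\varepsilon)\le\sup_{[0,1]}|\beta|+O(\varepsilon).$$
Taking also $t=-s$, we obtain $\beta=O(\varepsilon)$ on $[-1,1]$. Hence $G(X)=\mu X+O(\varepsilon)$ on $[-1,1]^k$.

In the projective chart $Y_i=\exp X_i$, consider the collinear points $(1+t,1-t,1,\dots,1)$ for $t=0,\pm\frac12$. Comparing $Y_1+Y_2$ at their images gives
$$(3/2)^\mu+(1/2)^\mu-2=O(\varepsilon).$$
The left side has a simple zero at $\mu=1$, and $\mu$ is close to $1$. Therefore $\mu=1+O(\varepsilon)$, and $G(e)=e+O(\varepsilon)$ on a fixed ball $B_\rho$.

The set $\Pi(R(e))$ contains $G(e)$ and has diameter at most $2\varepsilon$. Since $\Pi$ preserves segments, the first claim follows. The second follows from Proposition 3.2 and $2\varepsilon\sqrt\tau\le\tau+\varepsilon^2$. ∎

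## 4. Jumps and oscillation of the optimal value function

We now show that both terms in Proposition 3.2 are needed. Let $0<\varepsilon\le1$. It suffices to take $n=k$. Split vectors in $E^{k-1}\times E^1$ as
$$e=(r,w),\qquad x=(\xi,\zeta),\qquad u=(y,z).$$
The objective is $f(x)=-\zeta$.

**Proposition 4.1.** Let $a=\varepsilon/3$. There are convex maps $R_0,R_1$ and a function $F$ such that, for every real $s$, the map
$$R^s(e)=\begin{cases}R_1(e),&F(e)\ge s,\\ R_0(e),&F(e)<s\end{cases}$$
belongs to $Q(\varepsilon)$. Its value function satisfies
$$f^*(0,w)=\begin{cases}-w,&w\ge s+a^2,\\-w+a^2,&w<s+a^2.\end{cases}$$

*Proof.* Put $F(e)=w-a\max\{|r|,a\}$ and
$$\begin{aligned}
R_1(e)&=\{x\mid |\xi-r|\le2a,\ \ w-2a\le\zeta\le w-a|r|,\ \ \zeta\le F(e)+a(a-|\xi|)\},\\
R_0(e)&=\{x\in R_1(e)\mid \zeta\le F(e)\}.
\end{aligned}$$
Both graphs are convex because $F$ is concave. Both sets contain $(r,w-2a)$ and lie within $3a$ of $e$. The formula for $f^*(0,w)$ is immediate. Let $h_0,h_1,h$ be the support functions of $R_0,R_1,R^s$. We must show that $h(\cdot,u)$ is quasiconcave.

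Suppose $R_1(e)\ne R_0(e)$. Then $|r|<a$, so $R_0(e)$ contains the disc $\{|\xi|\le a,\ \zeta=F(e)\}$. Hence
$$h_0(e,u)\ge zF(e)+a|y|.\tag{3}$$
Also, every point of $R_1(e)\setminus R_0(e)$ satisfies $|\xi|<a$ and $0<\zeta-F(e)\le a(a-|\xi|)$.

If $za\le|y|$, such points satisfy $u\cdot x\le zF(e)+a|y|$. By (3), $h(\cdot,u)=h_0(\cdot,u)$, which is concave.

Now let $za>|y|$. The constraints $\zeta\le F(e)$ and $\zeta\le F(e)+a(a-|\xi|)$ give
$$h_0(e,u)\le zF(e)+a|y|\quad\text{for all }e.\tag{4}$$
Put $t_0=zs+a|y|$. For $t\ge t_0$, inequality (4) gives
$$\{h\ge t\}=\{F\ge s\}\cap\{h_1\ge t\}.$$
For $t<t_0$, inequality (3) shows that $h\ge h_0\ge t_0$ wherever $h\ne h_0$. Hence $\{h\ge t\}=\{h_0\ge t\}$. In both cases the set is convex, and Proposition 2.1 applies. ∎

The second construction places a smooth perturbation in a very flat cell of parameters.

**Proposition 4.2.** There is $\gamma\in(0,1)$, depending only on $k$, with the following property. Let $\varepsilon\le U\le L\le1$ and $D=\sqrt{UL}$. There is a convex map $R_0\in Q(\varepsilon)$, with $R_0(e)-e$ independent of $w$, such that for every $e_0=(r_0,w_0)\in B_1$ with $|r_0|\le L$, some $R\in Q(\varepsilon)$ satisfies:

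1. $R=R_0$ outside the cell $\{|r-r_0|<D,\ |w-w_0|<UD\}$;
2. the optimal values for $R$ and $R_0$ at $e_0$ differ by $\gamma\varepsilon U$.

*Proof.* Put $a=\varepsilon/4$. Define $R_0$ by its support function
$$h_0(e,u)=u\cdot e+a\sqrt{|y|^2+U^2z^2}+a\Big(2-\sqrt{L^2+|r|^2}\Big)|z|.$$
For $e\in B_1$ this is sublinear in $u$ and concave in $e$.

Fix a smooth $\psi:E^{2k-1}\to[0,1]$, supported in the open unit ball, with $\psi(0)=1$. Let $M\ge1$ bound the norms of its gradient and Hessian, and put $\kappa=1/(444M)$. Set $h=h_0$ for $z\le0$, and for $z>0$ set
$$h(e,u)=h_0(e,u)+a\kappa Uz\,\psi\Big(\frac{r-r_0}{D},\frac{w-w_0}{UD},\frac{y}{Uz}\Big).$$

*Sublinearity in $u$.* At $z=1$ and $|y|\le U$, the Hessian of $h$ in $y$ is at least $(a/U)(2^{-3/2}-\kappa M)I\ge0$. For $|y|\ge U$ the perturbation vanishes. By homogeneity, $h(e,\cdot)$ is convex on $\{z>0\}$. It equals $h_0(e,\cdot)$ near every nonzero point with $z\le0$. It is therefore convex on segments missing the origin, and by continuity it is convex everywhere.

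So $h(e,\cdot)$ is the support function of a nonempty compact convex set $R(e)$. Since $h(e,u)-u\cdot e\le4a|u|$, this set lies within $\varepsilon$ of $e$.

*Quasiconcavity in $e$.* Only $u=(y,1)$ with $|y|\le U$ needs checking. Let $\Phi(e)=h(e,u)$, defined by the same formula on all of $E^k$. Since $a\le U\le D$,
$$\Phi_w\ge\tfrac12,\qquad|\nabla_r\Phi|\le3U.$$
Each upper level set of $\Phi$ is therefore the epigraph of a smooth function $b(r)$ with $|\nabla b|\le6U$.

For a unit vector $v\in E^{k-1}$, put $T=(v,\nabla b\cdot v)$. Implicit differentiation gives
$$\Phi_w\,b''(v,v)=-\Phi''(T,T).$$
Off the support of the perturbation, the right side is nonnegative. On the support we have $|r|\le2L$, so the Hessian of $\sqrt{L^2+|r|^2}$ is at least $I/(12L)$. The derivative of the argument of $\psi$ along $T$ has squared length at most $37/D^2$. Hence
$$-\Phi''(T,T)\ge a\Big(\frac1{12L}-\frac{37\kappa MU}{D^2}\Big)=0.$$
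Thus $b$ is convex, and $R$ is quasiconvex by Proposition 2.1. Properties 1 and 2 hold with $\gamma=\kappa/4$. ∎

**Corollary 4.3.** For $0<\varepsilon\le1$ and $0<\tau\le1/2$, let $\omega$ be the supremum of $d_H(R(e)-e,R(e')-e')$ over $R\in Q(\varepsilon)$ and $e,e'\in B_{1/2}$ with $|e-e'|\le\tau$. Then
$$c\big(\varepsilon\sqrt\tau+\varepsilon^2\big)\le\omega\le36\varepsilon\sqrt\tau+64\varepsilon^2.$$

*Proof.* The upper bound is Proposition 3.2. Proposition 4.1 gives $\omega\ge\varepsilon^2/9$, which suffices for $\tau\le\varepsilon^2$. For larger $\tau$, use Proposition 4.2 with $U=L=\sqrt\tau$ and $e_0=0$. Comparing the parameters $0$ and $(0,\tau)$ gives $\omega\ge\gamma\varepsilon\sqrt\tau$. ∎

## 5. Parametric bounds on the optimal value function

Fix a linear objective of unit norm. A "solve" returns $f^*(e)$ at a chosen $e\in B_1$. A "$\delta$-bounding procedure" chooses solves deterministically, possibly using earlier answers. For every $R\in Q(\varepsilon)$ it must stop and return functions satisfying
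$$\underline f\le f^*\le\overline f\le\underline f+\delta\quad\text{on }B_{1/2}.$$
Only solves are counted.

**Proposition 5.1.** Let $n\ge k\ge2$ and $0<\varepsilon\le1$.

(a) For $f(x)=-x_k$ and $\delta<\varepsilon^2/9$, no $\delta$-bounding procedure exists.

(b) For $f(x)=-x_k$ and $\varepsilon^2\le\delta\le\varepsilon$, every $\delta$-bounding procedure uses at least $c(\varepsilon/\delta)^{k/2+1}$ solves on some convex map in $Q(\varepsilon)$.

(c) For every linear objective of unit norm and $C\varepsilon^2\le\delta\le\varepsilon$, there is a $\delta$-bounding procedure that uses at most $C(\varepsilon/\delta)^{k/2+1}\log^2(2\varepsilon/\delta)$ solves.

Parts (a) and (b) hold even if each solve reveals the whole set $R(e)$.

*Proof of (a).* Run a procedure on the maps $R^s$, $|s|\le1/4$, of Proposition 4.1. Each solve has at most two possible answers, so there are only countably many finite runs. Two values $s<s'$ therefore produce the same output. Their optimal values at $(0,s+\varepsilon^2/9)\in B_{1/2}$ differ by $\varepsilon^2/9>\delta$, a contradiction.

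*Proof of (b).* Put $U=2\delta/(\gamma\varepsilon)$, so that $U\ge\varepsilon$. Suppose first that $U\le1$, and apply Proposition 4.2 with $L=1$. A lattice gives at least
$$cD^{-(k-1)}(UD)^{-1}=cU^{-(k/2+1)}$$
disjoint cells centered in $B_{1/2}$. Run the procedure on $R_0$. If it makes no solve in some cell, it gives the same output for the map perturbed in that cell. The two optimal values at the center differ by $2\delta$, which is impossible.

If $U>1$, then $\varepsilon/\delta$ is bounded, and it suffices to show that one solve is needed. This holds because the maps $\{e+(0,\varepsilon)\}$ and $\{e-(0,\varepsilon)\}$ have optimal values $2\varepsilon$ apart. ∎

Part (c) needs two preliminary results. Let $g$ be convex and $\Lambda$-Lipschitz on $E^d$, and let $\eta>0$. Put
$$V(r)=\{v\mid g(r+v)+g(r-v)-2g(r)\le\eta\}.$$
This is a closed symmetric convex set containing the ball of radius $\eta/(2\Lambda)$. On $r+V(r)$, the function $g$ is within $\eta$ of any supporting affine function at $r$. If the second difference at $v$ is at most $m\eta$ with $m\ge1$, then $v\in mV(r)$, by convexity in $v$.

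These sets are a version of Macbeath regions, and part (a) below is their usual overlap property (Ewald, Larman and Rogers (1970)). Part (b) combines the use of polar volumes in approximation (Arya, da Fonseca and Mount (2012)) with a change of variables used by Klartag (2006). For sets, $|\cdot|$ denotes volume.

**Proposition 5.2.**

(a) If $r'\in r+V(r)/8$, then $V(r)/4\subset V(r')\subset4V(r)$.

(b) If $V(r)$ is bounded for all $r$ in a cube $\Omega$, then $\int_\Omega|V(r)|^{-2}\,dr\le C\eta^{-d}$, where $C$ depends only on $d$ and $\Lambda$.

*Proof.* (a) Let $r'\in r+V(r)/2$ and $v\in V(r)/2$. The points $r'$ and $r'\pm v$ lie in $r+V(r)$, so the second difference at $r'$ is at most $2\eta$. Thus $V(r)/4\subset V(r')$. If $r'\in r+V(r)/8$, it follows that $r\in r'+V(r')/2$, and the roles can be exchanged.

(b) Let $g^c$ be the convex conjugate of $g$. Its domain lies in the ball of radius $\Lambda$. The approximate subdifferential
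$$Z(r)=\{\xi\mid g^c(\xi)+g(r)-\xi\cdot r\le\eta\}$$
has support function $v\mapsto\inf_{s>0}\,(g(r+sv)-g(r)+\eta)/s$ (Rockafellar (1970, Section 23)).

To estimate its volume, subtract a supporting affine function so that $g\ge g(r)=0$. This only translates $Z(r)$, which now contains $0$. If $v$ is a boundary point of $V(r)$, then $g(r+v)\ge\eta/2$ after a possible change of sign. The infimum above is then at least $\eta/2$. Hence $Z(r)-Z(r)$ contains $(\eta/2)V(r)^\circ$, where $\circ$ denotes the polar.

We use two standard inequalities (see Schneider (2014)): $|Z-Z|\le4^d|Z|$ for convex bodies, and $|V||V^\circ|\ge c$ for symmetric convex bodies. They give
$$|Z(r)|\ge c\eta^d/|V(r)|.\tag{5}$$

Returning to the original $g$, define
$$b(r)=\eta\log\int\exp\big((\xi\cdot r-g^c(\xi))/\eta\big)\,d\xi.$$
Let $\Sigma(r)$ be the covariance matrix of the probability density proportional to the integrand. The mean of this density is $\nabla b(r)$, and $\nabla^2b=\Sigma/\eta$ is positive definite. So $\nabla b$ is injective and takes values in the ball of radius $\Lambda$. A change of variables gives $\int\det\Sigma\,dr\le C\eta^d$.

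The integrand is at most $\exp(g(r)/\eta)$, and on $Z(r)$ it is at least one third of this. The density is therefore at most $3/|Z(r)|$. By Chebyshev's inequality, half of its mass lies in an ellipsoid of volume $C\sqrt{\det\Sigma}$. Hence $|Z(r)|^2\le C\det\Sigma(r)$. Integrating and using (5) proves (b). ∎

A function is "$\eta$-convex" if it satisfies the two-point convexity inequality with additive error $\eta$.

**Proposition 5.3.** Let $d\ge1$ and $0<\eta\le1/2$. Suppose that $q:[-4,4]^d\times[-4,4]\to[-1,1]$ is $\eta$-convex in $r$ for each $t$, and $\eta$-convex in $t$ for each $r$. Then $C\eta^{-(d+1)/2}\log^2(1/\eta)$ adaptive evaluations determine $q(r,t)$ within $C\eta$ on $[0,1]^{d+1}$. Here $C$ depends only on $d$.

*Proof.* By Carathéodory's theorem, an $\eta$-convex function is within $C\eta$ of its convex envelope (Hyers and Ulam (1952)). Bounded convex functions are Lipschitz on smaller cubes. Add $\eta|r|^2$ to the envelope of $q(\cdot,t)$ and extend from $[-3,3]^d$ by supporting affine functions. This gives a convex $C$-Lipschitz function $g_t$ on $E^d$. On $[-3,3]^d$ it is within $C\eta$ of $q(\cdot,t)$, and $g_t-\eta|r|^2$ is convex there.

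Similarly, on $[0,1]$ each $q(r,\cdot)$ is within $C\eta$ of a convex $C$-Lipschitz function $\phi_r$. The functions $g_t$ and $\phi_r$ are used only in the analysis. Put $\Omega=[-1,2]^d$.

*Step 1: one cell.* Fix $t,t'\in[0,1]$, and form $V$ from $g=g_t+g_{t'}$. For $r\in\Omega$, the quadratic term confines $V(r)$ to the unit ball.

Let $r\in[0,1]^d$. Call $v$ accepted if $|v|\le1$ and the second difference of $q(\cdot,t)+q(\cdot,t')$ at $r$ with step $v$ is at most $C_1\eta$. This test takes six evaluations. Choose $C_1$ so that all of $V(r)$ is accepted. Every accepted vector then lies in $mV(r)$, for a constant integer $m\ge1$.

Maintain a basis $v_1,\dots,v_d$ of accepted vectors, initially $c\eta$ times the coordinate vectors. Test all combinations $\sum a_iv_i$ with
$$a_i\in(2dm)^{-1}\mathbb Z,\qquad 2\le\max_i|a_i|\le3.$$
If one is accepted, substitute it for a basis vector whose coefficient is largest in absolute value, and repeat. The absolute determinant at least doubles each time and never exceeds $1$. So the process stops after $C\log(1/\eta)$ evaluations.

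At that point $V(r)\subset5W$, where $W=\{\sum a_iv_i\mid |a_i|\le1\}$. Otherwise some $v\in V(r)$ would have largest absolute coefficient $5$. Rounding the coefficients of $v/2$ to the grid changes it by an element of $V(r)/2$, and so yields an accepted test vector.

Define the cell at $r$ to be $r+W/(dm)$. It contains $r+\kappa V(r)$, where $\kappa=1/(5dm)$, and it is contained in $r+V(r)$. On the cell, $g_t$ is within $\eta$ of an affine function, because its second differences are at most those of $g$. Affine interpolation at $r$ and the points $r+v_i/(dm)$ therefore gives $q(\cdot,t)$ within $C_2\eta$ on the cell.

*Step 2: a prescribed set.* Given $A\subset[0,1]^d$, repeatedly construct a cell at a point of $A$ not yet covered. Suppose a closed set $G\subset\Omega$ has the following property:
$$\text{for all }r\in A\text{ and }v\in V(r),\text{ at least one of }r\pm v\text{ lies in }G.\tag{6}$$
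We claim that at most $C|G|^{1/2}\eta^{-d/2}$ cells are constructed.

Let $r_1,r_2,\dots$ be the centers, and put $\theta=\kappa/17$. The sets $r_i+\theta V(r_i)$ are disjoint. Indeed, if those with indices $j<i$ met, Proposition 5.2(a) would give $V(r_i)\subset16V(r_j)$. Then $r_i\in r_j+\kappa V(r_j)$ would already have been covered.

By (6), at least half the volume of each of these sets lies in $G$. By Proposition 5.2(a), the integral of $1/|V|$ over that part is at least $(\theta/4)^d/2$. The number of cells is thus at most
$$C\int_G\frac{dr}{|V(r)|}\le C|G|^{1/2}\eta^{-d/2},$$
by the Cauchy–Schwarz inequality and Proposition 5.2(b).

*Step 3: bisection.* First approximate the slices $t=0,\frac12,1$, using Step 2 with $t'=t$, $A=[0,1]^d$ and $G=\Omega$. Then bisect $[0,1]$, simultaneously for all $r$, by the following rule. Consider the second difference of the approximate values at the ends and midpoint of an interval. If it is at most $K\eta$, interpolate linearly on that interval. Otherwise treat both halves in the same way. Here $K$ is a large constant.

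For a new midpoint $t$, let $[t'-\ell,t'+\ell]$ be the parent interval, and let $A_t$ be the set of $r$ for which the parent was split. This set is determined by earlier answers. Obtain the new values on $A_t$ by Step 2, using $t$ and $t'$. Every value obtained has error at most $C_2\eta$, independently of $K$ and of the level.

When an interval is not split, convexity of $\phi_r$ bounds the interpolation error by $C\eta$. For large $K$, the Lipschitz bound on $\phi_r$ prevents intervals shorter than $\eta$ from being split. Hence there are at most $C\log(1/\eta)$ levels.

To count evaluations, put
$$\Delta=g_{t'-\ell}+g_{t'+\ell}-2g_{t'},\qquad G_t=\{r\in\Omega\mid\Delta(r)\ge K\eta/2\}.$$
For $r\in A_t$ we have $\Delta(r)\ge(K-C)\eta$. For $v\in V(r)$ we have
$$\Delta(r+v)+\Delta(r-v)\ge2\Delta(r)-2\eta.$$
Thus $A_t$ and $G_t$ satisfy (6) when $K$ is large.

For large $K$, if $r\in G_t$, the second difference of $\phi_r$ on the parent interval is at least $\eta$. Over the dyadic intervals of half-length $\ell$, these second differences are nonnegative. Their sum is at most $\ell$ times the total increase in slope, hence at most $C\ell$. Each $r$ therefore belongs to at most $C\ell/\eta$ of the sets $G_t$ at this level.

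The level has at most $1/\ell$ new midpoints, so
$$\sum_t|G_t|^{1/2}\le\Big(\frac1\ell\sum_t|G_t|\Big)^{1/2}\le C\eta^{-1/2}.$$
Each level thus uses at most $C\eta^{-(d+1)/2}$ cells. Multiplying by the number of levels and the cost of a cell completes the proof. ∎

*Proof of Proposition 5.1(c).* Write $f(x)=-u\cdot x$. Choose orthonormal coordinates in $E^k$ so that $u$ is orthogonal to $E^{k-1}\times\{0\}$. Put $\eta=\delta/(C_3\varepsilon)$, where $C_3\ge68$ is a large constant. If $\delta\ge C_3\varepsilon^2$, then $\eta\ge\varepsilon$. A solve evaluates $q=-p(\cdot,u)/\varepsilon$, and $|q|\le1$.

Fix a unit vector $v_0\in E^{k-1}$ and a small constant $\rho$. Consider the affine charts
$$(r,t)\mapsto e_*+\rho\,(r+tv_0,\ \eta t).$$
As $e_*$ runs over a suitable lattice, the images of $[0,1]^k$ tile $E^k$. Each tile has volume $\rho^k\eta$ and diameter at most $C\rho$, so at most $C/\eta$ tiles meet $B_{1/2}$. For these tiles, the images of $[-4,4]^k$ lie in $B_{3/4}$.

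In each chart, the $r$-directions and the $t$-direction correspond to unit vectors $v$ with $|u\cdot v|\le\eta$. By Proposition 3.1, $q$ is $34\eta$-convex in $r$ and in $t$ separately. Apply Proposition 5.3 in every chart, with $d=k-1$. In total,
$$C\eta^{-k/2-1}\log^2(1/\eta)$$
solves determine $f^*$ on $B_{1/2}$ within $C\varepsilon\eta$. This error is at most $\delta/2$ when $C_3$ is large. ∎

**Remark 5.4.** If $R$ is known to be convex, then $q$ is convex. Steps 1 and 2, with $d=k$ and $G=\Omega$, then need only $C(\varepsilon/\delta)^{k/2}\log(2\varepsilon/\delta)$ solves, for every $0<\delta\le\varepsilon$. The hard instance in Proposition 5.1(b) is itself convex. The extra power of $\varepsilon/\delta$ is therefore the cost of knowing only that the map is quasiconvex.

## 6. Concluding remarks

Section 3 shows that, near the identity and with at least two parameters, the hypothesis of Oettli and of Fiacco and Kyparisis yields more than quasiconvexity. For a linear objective, $f^*$ is nearly convex along the level hyperplanes of the nominal cost (Proposition 3.1). For a Lipschitz objective, its jumps are at most quadratic in the tolerance (Proposition 3.2). Section 4 shows that the continuity estimate has the right order at every scale. Section 5 identifies the exponent in the cost of parametric bounds, and the order of accuracy below which they cannot be guaranteed.

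Three points remain open. We do not know whether the logarithms in Proposition 5.1(c) can be removed. The threshold accuracy is located only between $\varepsilon^2/9$ and $C\varepsilon^2$. Finally, the upper bound on the number of solves is proved only for linear objectives.
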